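# Rank Reduction Characterizes the Transformed Tensor SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which notions of tensor rank admit a singular value decomposition (SVD). The rank-one tensors may form any irreducible real or complex algebraic cone, with arbitrary singularities. No tensor product, transform or symmetry is given in advance. We assume only that, for a set of rank-two tensors of positive measure, subtracting a critical rank-one approximation leaves a tensor of rank one. We prove that an orthogonal or unitary transform then turns every tensor into a list of matrices and the rank into a weighted tubal rank, apart from one factor in which sums of two terms already have full dimension. Over the complex field, it follows that greedy deflation is either optimal for all tensors and all ranks, or has an unbounded approximation ratio at rank two. Three elementary requirements then single out the transformed tubal rank of Song, Ng and Zhang.

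## 1 Introduction

Low-rank models are used to compress, complete and denoise multi-dimensional data. For matrices, their algorithms rest on two properties of the SVD. Subtracting a singular term lowers the rank, and truncating the SVD gives a best approximation (the Eckart–Young theorem). Much work has gone into finding a tensor rank with these properties.

For the CANDECOMP/PARAFAC (CP) rank and its variants, the results are negative. Kolda [11] gave a counterexample for orthogonal decompositions. Stegeman and Comon [21] showed that subtracting a best rank-one approximation may increase the rank. Vannieuwenhoven et al. [25] proved generic nonexistence results for decompositions with optimal truncations. The special tensors that can be deflated were studied in [5, 19], and a weaker substitute for the Eckart–Young theorem was found in [3].

The tubal rank of Kilmer and Martin [10] behaves much better. Kernfeld et al. [8] extended its algebra from the Fourier transform to invertible transforms. Song, Ng and Zhang [20] showed that, under any unitary transform, the tubal nuclear norm is a convex envelope whose proximal map is singular value thresholding. They also found that adapting the transform to the data improves robust tensor completion. Redundant transforms [7] and learned transforms [12, 15] followed.

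Kilmer et al. [9] proved the Eckart–Young theorem for multiples of unitary transforms. The closest results to ours are two converses. Mor [14] determined the invertible transforms for which truncating the tubal SVD is optimal. Hoyos and Kileel [6] determined the inner products for which truncating an SVD over a $*$-algebra is optimal. Both start from matrices over an algebra of tubes, so they leave open whether an entirely different rank could have an SVD.

Our aim is to answer this question for all irreducible algebraic models. These include every model whose rank-one terms depend polynomially on free parameters. The contributions are as follows.

(i) We classify, over both fields, the models in which a positive-measure set of rank-two tensors can be deflated. No optimality is assumed, and the transform appears in the conclusion. Singular cones are allowed. This is essential, because the cone of tubal rank one is singular.

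(ii) Over the complex field, we show that any finite approximation ratio for two greedy steps implies the full Eckart–Young theorem.

(iii) We characterize the transformed tubal rank of [20] by axioms, and derive consequences for nonunitary transforms, redundant transforms and models with few parameters.

Section 2 introduces rank models and matrix formats. Section 3 states the main results, and Section 4 applies them. Section 5 contains concluding remarks. The theorems are proved in the appendices.

### 1.1 Notation and Preliminaries

The tensor space $V$ is a finite-dimensional real inner product space with norm $|\cdot|$. A complex space carries the real part of its Hermitian inner product. For a third-order tensor $\mathcal A$, we write $\mathcal A^{(k)}$ for the $k$-th frontal slice, and $\hat{\mathcal A}_{\mathbf\Phi}$ for the result of multiplying every tube by $\mathbf\Phi$. The tensor $\mathbf M\otimes w$ has frontal slices $w_k\mathbf M$.

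A cone is a set closed under multiplication by all scalars. For an algebraic set $X$, the nonsingular points form $X_{\rm reg}$. Its tangent space, normal space and second fundamental form are denoted by $T_xX$, $N_xX$ and $\mathrm{II}$. We use three standard facts [1].

- If $X$ is irreducible, every nonempty open subset of $X_{\rm reg}$ is Zariski dense in $X$.
- A semialgebraic subset of an irreducible $X$ is Zariski dense exactly when it contains such an open set. We then say that it has *positive measure* in $X$.
- Semialgebraic choice functions exist, and they are analytic on a dense open set.

## 2 Rank Models and Matrix Formats

**Definition 1.** A *rank model* is an irreducible real algebraic cone $X$ that spans $V$. The rank of $v$ is the least number of elements of $X$ with sum $v$. We write $X_2$ for the Zariski closure of $X+X$. The model is *complex* if $V$ is complex and $X$ is an irreducible complex algebraic cone.

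For a unitary $\mathbf\Phi$, the transformed tubal rank of [20] comes from the model
$$X_{\mathbf\Phi}=\{\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}:\operatorname{rank}\hat{\mathcal A}_{\mathbf\Phi}^{(k)}\le1\text{ for all }k\}.$$

**Definition 2.** A rank model is *deflatable* if
$$D=\{x+x':\ x\in X_{\rm reg},\ x'\in X\cap N_xX\}$$
has positive measure in $X_2$.

The condition $x'\in N_xX$ says that $x$ is a critical point on $X$ of the squared distance to $x+x'$. For the CP rank, the set $D$ is studied in [5].

**Definition 3.** A *matrix format* is a space in the following table with $R\ge3$ singular values.

| Format | Symmetric space | Weyl group |
|---|---|---|
| Hermitian over $\mathbb R,\mathbb C,\mathbb H$ | AI, $SU(R)$, AII | $A_{R-1}$ |
| Rectangular over $\mathbb R,\mathbb C,\mathbb H$ | BDI, AIII, CII | $B_R$ ($D_R$ if real and square) |
| Real skew-symmetric | $SO(2R+1)$, $SO(2R)$ | $B_R$, $D_R$ |
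| Quaternionic skew-Hermitian | $Sp(R)$ | $B_R$ |
| Complex symmetric, complex skew-symmetric | CI, DIII | $B_R$ |
| Hermitian $3\times3$ over the real, split or complex octonions | EIV, $SU(8)/Sp(4)$, EVII | $A_2$, $D_3$, $B_3$ |

The following facts are classical [4, 13, 17]. Each format has a compact connected group $K$ of isometries and, after scaling its norm, an orthonormal diagonal frame $\epsilon_1,\dots,\epsilon_R$. In the skew-symmetric formats the frame consists of $2\times2$ blocks. Every element has an SVD
$$k\sum_{p=1}^Rt_p\epsilon_p,\qquad k\in K,\quad t\in\mathbb R^R .$$
Its singular values are the $|t_p|$, and its rank is the number of nonzero $t_p$.

The group $K$ acts by the isotropy representation of the listed symmetric space, and the frame spans a maximal flat. In type $A$, a fixed line spanned by the identity matrix is added to both. The mirrors of the Weyl group are $t_p=t_q$ in type $A$, and $t_p=\pm t_q$ in type $D$. Type $B$ has the mirrors of type $D$ and also $t_p=0$. The table contains every irreducible symmetric space with one of the listed Weyl groups.

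The elements of rank at most $s$ form an irreducible algebraic cone $\Sigma_s$, which is nonsingular at points of rank $s$. We have $\Sigma_s+\Sigma_{s'}=\Sigma_{s+s'}$, and keeping the $s$ largest singular values gives a nearest point of $\Sigma_s$.

**Definition 4.** A rank model $X^0\subset V_0$ is *shallow* if $N_xX^0\subset X^0$ for all $x\in X^0_{\rm reg}$. A rank model is *of tubal type* if there is an orthogonal decomposition
$$V=V_0\oplus V_1\oplus\dots\oplus V_m,\qquad X=X^0\times\Sigma_{s_1}\times\dots\times\Sigma_{s_m},\tag{1}$$
where $X^0$ is shallow, and each $V_c$ with $c\ge1$ is isometrically identified with a matrix format having $R_c>2s_c\ge2$ singular values. We allow $V_0=0$ or $m=0$.

In a shallow model, $X^0+X^0$ contains a neighborhood of $X^0_{\rm reg}$, so there is no compression beyond rank one. If $V_0=0$, the rank of $v=(v_1,\dots,v_m)$ is the weighted tubal rank
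$$\max_c\ \lceil\operatorname{rank}(v_c)/s_c\rceil .$$

## 3 Characterization Results

Our main result is the following.

**Theorem 1.** *A rank model is deflatable if and only if it is of tubal type. The subspaces in (1) can be chosen invariant under every connected group of linear isometries that preserves $X$.*

For complex models, rank reduction is also equivalent to optimality.

**Theorem 2.** *For a complex rank model $X$, the following are equivalent.*

*(a) $X$ is deflatable.*

*(b) $X$ is of tubal type, the subspaces and identifications in (1) are complex linear, and each format is complex rectangular, complex symmetric, complex skew-symmetric or complex octonionic.*

*(c) Every $v$ has an expansion $x_1+x_2+\cdots$ with terms in $X$ whose $r$-th partial sum is a best approximation of rank at most $r$, for every $r$.*

*(d) There is $\kappa<\infty$ such that every $v$ has a nearest point $x\in X$ with*
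$$\operatorname{dist}(v-x,X)\le\kappa\operatorname{dist}(v,X+X).$$

*(e) The tensors $y$ having a nearest point $x\in X$ with $y-x\in X$ form a set of positive measure in $X_2$.*

The transform in these theorems acts on the whole tensor space. When the model has no preferred bases for rows and columns, it acts along the tubes.

**Theorem 3.** *Let $n_1,n_2\ge4$, and let $X\subset\mathbb C^{n_1\times n_2\times n_3}$ be a deflatable complex rank model. Suppose that $X$ is invariant under $(\mathcal A^{(k)})_k\mapsto(\mathbf P\mathcal A^{(k)}\mathbf Q)_k$ for all unitary $\mathbf P,\mathbf Q$.*

*Then there is a unitary $\mathbf\Phi\in\mathbb C^{n_3\times n_3}$ such that the spaces $V_c$ correspond to disjoint groups of frontal slices of $\hat{\mathcal A}_{\mathbf\Phi}$. For $c\ge1$, the matrix $v_c$ is a $d_c\times d_c'$ array of the slices in its group, either all unchanged or all vectorized. Moreover, $X=X_{\mathbf\Phi}$ provided that:*

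*(N1) every tensor supported on one horizontal or one lateral slice lies in $X$;*

*(N2) $\mathbf M\otimes w\notin X+X$ whenever $\operatorname{rank}\mathbf M=3$ and $w\ne0$.*

Every $X_{\mathbf\Phi}$ satisfies all these hypotheses, so they characterize the transformed tubal rank.

The difficulty in Theorem 1 is that one term of $X$ may contain many matrix singular terms, which are not visible in the definition of $X$. We recover them as follows. Deflation splits a tensor locally into two terms and a residual, and the three Jacobians commute. Their joint eigenvalues lie on the sides of a triangle. A fourth-order identity shows that the logarithmic gradients of eigenvalue ratios are built from mutually orthogonal vectors, and these turn out to be the hidden singular terms. The level sets of the resulting singular values are isoparametric submanifolds, whose classification identifies the formats.

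Several ingredients are classical. Lemma 1 below is a flat case of O'Neill's formula [16], and Lemma 2 uses the idea of Terracini's lemma. Lemmas 3 and 4 are analogues of the Codazzi and Gauss equations in isoparametric geometry [17]. Related lists of formats occur in Zak's classification of smooth varieties with extremal secant defect [26].

## 4 Consequences for Tensor Models

### 4.1 Invertible and Redundant Transforms

**Corollary 1.** *Let nonzero vectors $\psi_1,\dots,\psi_L$ span $\mathbb C^{n_3}$, and let $X$ be the closure of*
$$\Big\{\sum_l\mathbf M_l\otimes\psi_l:\operatorname{rank}\mathbf M_l\le1\Big\}.$$
*Suppose that $n_1,n_2\ge4$, and that either $L=n_3$ or $n_1,n_2>2L$. Then $X$ is deflatable if and only if any two of the $\psi_l$ are orthogonal or parallel.*

**Proof.** Under the stated condition $X$ is of tubal type. Conversely, suppose that $X$ is deflatable.

If $L=n_3$, then (N1) and (N2) hold, so $X=X_{\mathbf\Phi}$. Thus $\sum_l(\mathbf\Phi\psi_l)_k\mathbf M_l$ has rank at most one for all rank-one $\mathbf M_l$. The vectors $\mathbf\Phi\psi_l$ therefore have disjoint supports.

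Now let $n_1,n_2>2L$. No $\mathbf M\otimes w$ with $\mathbf M$ of full rank and $w\ne0$ lies in $X_2$. Hence Theorem 3 gives $V_0=0$ and no vectorized group. Let $\psi_l^c$ be the $d_c\times d_c'$ component of $\psi_l$ in group $c$. Taking $\mathbf M_l=e_le_l^T$ gives
$$\sum_cs_c\ge\sum_{l,c}\operatorname{rank}\psi_l^c\ge L .$$
The columns of a tensor in $X$ span at most $L$ dimensions. By (1), they generically span $\min(n_1,\sum_cd_cs_c)$ dimensions. So $\sum_cd_cs_c\le L$, and likewise $\sum_cd_c's_c\le L$. It follows that $d_c=d_c'=1$ and that each $\psi_l$ belongs to a single group. ∎

The necessity result in [14] concerns the truncations of the tubal SVD. By Theorem 2, Corollary 1 rules out every other expansion with optimal truncations as well, and every finite ratio for greedy deflation.

### 4.2 Models with Few Parameters

**Corollary 2.** *Suppose that a complex rank model has $\dim_{\mathbb C}X<\sqrt{\dim_{\mathbb C}V}$. For every Hermitian inner product and almost every rank-two tensor, subtracting a best rank-one approximation fails to lower the rank.*

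**Proof.** Otherwise Theorem 2(b) holds. All dimensions here are complex. In the four complex formats, the pair $(\dim\Sigma_1,\dim V_c)$ equals
$$(n+n'-1,\ nn'),\quad\Big(n,\ \tbinom{n+1}2\Big),\quad\Big(2n-3,\ \tbinom n2\Big),\quad(17,\ 27).$$
A shallow factor has $\dim X^0\ge\frac12\dim V_0$, and $X^0=V_0$ if $\dim V_0\le2$. Thus each factor has dimension at least $\sqrt{\dim V_c}$. Summing gives $\dim X\ge\sqrt{\dim V}$, a contradiction. ∎

For large $n\times n\times n$ tensors, this covers sums of Tucker, tensor train or tensor ring terms of bounded ranks.

### 4.3 The Shallow Factor

The factor $X^0$ cannot be omitted. Consider the cone
$$z_1^{2d-1}z_2=b\,z_3^{2d},\qquad b^2=(2d-1)^{2d-1}/(2d)^{2d}.$$
Its normal at a generic point is the conjugate of $((2d-1)/z_1,\ 1/z_2,\ -2d/z_3)$, which satisfies the same equation. Hence shallow models of arbitrarily large degree exist.

## 5 Concluding Remarks

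We have shown that rank reduction for rank-two tensors forces a unitary or orthogonal transform followed by matrix SVDs, up to a shallow factor. Under the requirements of Theorem 3, the search over unitary transforms proposed in [20] already covers every irreducible algebraic rank that has an SVD.

Two cases are outside our results. We do not classify reducible cones, such as the one that defines the sum of the multi-rank. Also, over the real field we do not claim the equivalences with (c)–(e), since nearest points can be singular on an open set of data.

## Appendix A. Proof of Theorem 1

Suppose first that $X$ is of tubal type. In a shallow factor, $D$ contains an open subset of $V_0$. In a matrix factor, truncation shows that $D$ contains every element of rank $2s_c$. Taking products shows that $X$ is deflatable.

For the converse, we work with analytic objects on a connected open set $U\subset V$. We shrink $U$ finitely many times without comment, so that eigenspaces have constant dimension and each function that occurs vanishes identically or nowhere. We write $\partial_\xi$ for a directional derivative and identify linear forms with vectors.

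### Orthogonal Systems

An *orthogonal system* is a tuple of functions $f_1,\dots,f_n$ whose gradients $x_i=\nabla f_i$ satisfy
$$\sum_ix_i(v)=v,\qquad\langle x_i,x_j\rangle=2\delta_{ij}f_i .$$
Put $P_i=\nabla^2f_i$ and $C_i=\nabla^3f_i$. Then $\sum_iP_i=I$, and $C=(C_1,\dots,C_n)$ is a symmetric trilinear map into $\mathbb R^n$.

**Lemma 1.** *We have $P_ix_j=\delta_{ij}x_i$ and $\partial_{x_j}P_i=\delta_{ij}P_i-P_iP_j$. The operators $P_i$ commute.*

**Proof.** Differentiating the definition gives $P_ix_i=x_i$ and, for $i\ne j$, $w:=P_ix_j=-P_jx_i$. In particular $w\perp x_i,x_j$. By the symmetry of $C_i$, the derivative of $P_ix_j$ is $\partial_{x_j}P_i+P_iP_j$. Therefore
$$\partial_{x_i}P_i=P_i-P_i^2,\qquad\partial_{x_j}P_i+\partial_{x_i}P_j+P_iP_j+P_jP_i=0 .$$
The first identity gives $C_i(x_i,x_j,x_j)=C_j(x_j,x_i,x_i)=-|w|^2$. Applying the second to $x_i$ and pairing with $x_j$ gives $-3|w|^2=0$. So $P_ix_j=0$, and differentiating yields $\partial_{x_j}P_i=-P_iP_j$. The left side is symmetric, so $P_i$ and $P_j$ commute. ∎

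A joint eigenvalue $\alpha:U\to\mathbb R^n$ is called a *root*, and its eigenspace is $E_\alpha$. Its coordinates sum to one. For sections $\xi$ of $E_\alpha$ and $\eta$ of $E_\beta$, differentiating $P_i\xi=\alpha_i\xi$ gives
$$C(\zeta,\xi,\eta)=\langle\xi,\eta\rangle\,\partial_\zeta\alpha+\langle\partial_\zeta\xi,\eta\rangle\,(\alpha-\beta).\tag{2}$$
Since $C$ is symmetric, *three distinct roots are collinear whenever $C$ is nonzero on the product of their eigenspaces*.

If $P_i\xi=0$ at a point, then at that point
$$\nabla^4f_i(\xi,\xi,\eta,\eta)=2\langle P_i^+h,h\rangle,\qquad h=C_i(\xi,\eta,\cdot),\tag{3}$$
where $P_i^+$ is the pseudoinverse. To see this, extend $\xi$ to a section of $\ker P_i$ along the line $v+t\eta$. Differentiating once and twice gives $h=-P_i\xi'$ and $\langle P_i''\xi,\xi\rangle=-2\langle h,\xi'\rangle$, which imply (3).

### The System of a Deflatable Model

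**Lemma 2.** *If $X$ is deflatable, there is a semialgebraic orthogonal system $f_1,f_2,f_3$ such that:*

*(i) $x_1$ is a submersion onto an open subset of $X_{\rm reg}$;*

*(ii) $x_1+x_2$ is a submersion onto an open subset of $(X_2)_{\rm reg}$;*

*(iii) $x_2\in X$ and $P_1P_2P_3=0$.*

*The maps $x_i$ commute with all linear isometries preserving $X$ that are close to the identity.*

**Proof.** There are an open set $Y\subset(X_2)_{\rm reg}$ and an analytic semialgebraic map $x:Y\to X_{\rm reg}$ with $y-x(y)\in X\cap N_{x(y)}X$. Since $X+(y-x(y))\subset X_2$, we have $T_{x(y)}X\subset T_yY$.

Consider the map $(x,\nu)\mapsto x+\nu$ on the normal bundle of $X_{\rm reg}$. At $(x(y),y-x(y))$, the range of its differential contains $N_{x(y)}X$ and $T_yY$, so it is all of $V$. The map thus has a local inverse $v\mapsto(x_1(v),v-x_1(v))$.

Let $\pi$ be the normal projection onto $Y$, and put $x_2=\pi-x_1$ and $x_3=v-\pi$. Since $N_yY\subset N_{x(y)}X$, uniqueness of the local inverse gives $x_1=x\circ\pi$. Hence $x_2\in X$. The same uniqueness, and that of $\pi$, gives the last assertion.

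Because $X$ and $X_2$ are cones, $x_1\in T_{x_1}X$ and $\pi\in T_\pi Y$. So the $x_i$ are pairwise orthogonal. The gradients of $\frac12|v-x_1|^2$ and $\frac12|v-\pi|^2$ are $v-x_1$ and $v-\pi$. Thus the functions $f_i=\frac12|x_i|^2$ form an orthogonal system.

Finally, let $\xi\in E_\alpha$ be a unit vector with $\alpha_1\alpha_2\ne0$. The map
$$(s,t)\mapsto x_1(v+s\xi/\alpha_1)+x_2(v+t\xi/\alpha_2)$$
takes values in $X_2$. At the origin both first derivatives equal $\xi$, and the mixed derivative vanishes. Hence $\xi\in T_\pi Y=\operatorname{range}(P_1+P_2)$ and $\mathrm{II}_Y(\xi,\xi)=0$. In particular $\alpha_1+\alpha_2\ne0$. Differentiating $\langle x_3,D\pi\,\xi\rangle=0$ in the constant direction $\xi$ gives
$$(\alpha_1+\alpha_2)\alpha_3=-(\alpha_1+\alpha_2)^2\langle x_3,\mathrm{II}_Y(\xi,\xi)\rangle=0 .$$
So $\alpha_3=0$. ∎

### Triangles of Roots

We now study this three-term system. Its roots lie on the three *sides*, by which we mean the full lines joining the *vertices* $e_1,e_2,e_3\in\mathbb R^3$. A root has *type $ij$* if its support is exactly $\{i,j\}$, with $i\ne j$. Let $E_{ij}$ be the sum of the eigenspaces of type $ij$, and let $E_{ii}=E_{e_i}$. All statements below remain true after permuting the indices.

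**Lemma 3.** *Suppose that $C$ is nonzero on $E_\alpha\times E_\beta\times E_\gamma$. Then either the three roots lie on one side and no vertex is repeated, or they are collinear and have the types $12,13,23$ in some order.*

**Proof.** A repeated vertex gives zero in (2). Suppose that $\alpha=\beta$ has type $ij$ and $\gamma\ne\alpha$. By (2), a nonzero value of $C$ is parallel both to $e_i-e_j$ and to $\alpha-\gamma$, so $\gamma$ is on the same side. Three distinct roots are collinear. If their line is not a side, it meets each side at most once, which gives the second case. ∎

In the second case we call $(\alpha,\beta,\gamma)$ a *triangle*.

Let $\alpha$ have type $ij$. By (2), $\nabla\alpha_i=C_i(\xi,\xi,\cdot)$ for a unit $\xi\in E_\alpha$. By Lemma 3, we can write
$$\nabla\log\Big|\frac{\alpha_i}{\alpha_j}\Big|=\frac{\nabla\alpha_i}{\alpha_i\alpha_j}=u_i(\alpha)-u_j(\alpha)+w_{ij}(\alpha),\tag{4}$$
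with $u_i(\alpha)\in E_{ii}$, $u_j(\alpha)\in E_{jj}$ and $w_{ij}(\alpha)\in E_{ij}$. We call $u_i(\alpha)$ and $u_j(\alpha)$ the *ends* of $\alpha$. Lemma 1 gives $\partial_{x_i}\alpha_i=\alpha_i\alpha_j$, so
$$\langle u_i(\alpha),x_i\rangle=1.\tag{5}$$

**Lemma 4.** *Let $\alpha,\beta$ have types $12,13$. For unit vectors $\xi\in E_\alpha$ and $\eta\in E_\beta$,*
$$(\alpha_1\beta_1)^2\,\langle u_1(\alpha),u_1(\beta)\rangle=2\,|C_1(\xi,\eta,\cdot)|^2.\tag{6}$$

**Proof.** By (2), there is a vector $z$ with $C_l(\xi,\eta,\cdot)=(\alpha_l-\beta_l)z$ for all $l$. Put $Q_l=\nabla^4f_l(\xi,\xi,\eta,\eta)$.

Differentiate $P_2P_3=P_3P_2$ in the constant directions $\xi$ and $\eta$, apply the result to $\eta$, and pair with $\xi$. The term $\langle C_2(\xi,\eta,\cdot),C_3(\xi,\eta,\cdot)\rangle$ occurs on both sides. Since $\alpha_3$ and $\beta_2$ vanish identically, what remains is
$$\beta_3Q_2+\alpha_2Q_3+\langle\nabla\alpha_2,\nabla\beta_3\rangle=0.\tag{7}$$
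By (4), the last term equals $\alpha_1\alpha_2\beta_1\beta_3\langle u_1(\alpha),u_1(\beta)\rangle$.

If $z=0$, then (3) gives $Q_2=Q_3=0$, and (6) follows. Otherwise Lemma 3 gives $z\in E_\gamma$, where $\gamma=(\beta_1\alpha-\alpha_1\beta)/(\beta_1-\alpha_1)$. By (3),
$$Q_2=2\alpha_2^2|z|^2/\gamma_2,\qquad Q_3=2\beta_3^2|z|^2/\gamma_3 .$$
Substituting in (7) and using
$$\frac{\alpha_2}{\gamma_2}+\frac{\beta_3}{\gamma_3}=-\frac{(\alpha_1-\beta_1)^2}{\alpha_1\beta_1}$$
proves (6). ∎

Let $(\alpha,\beta,\gamma)$ be a triangle of types $12,13,23$. Collinearity means $\alpha_1\gamma_2\beta_3=-\alpha_2\gamma_3\beta_1$, and hence
$$\log|\alpha_1/\alpha_2|+\log|\gamma_2/\gamma_3|=\log|\beta_1/\beta_3| .$$
Take gradients and compare the components in (4). The three terms $w_{ij}$ vanish, and the ends agree in pairs:
$$u_1:=u_1(\alpha)=u_1(\beta),\quad u_2:=u_2(\alpha)=u_2(\gamma),\quad u_3:=u_3(\beta)=u_3(\gamma).\tag{8}$$

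By (6), the maxima of $|C_1|$ and $|C_2|$ over triples of unit vectors in $E_\alpha\times E_\beta\times E_\gamma$ are $|\alpha_1\beta_1||u_1|/\sqrt2$ and $|\alpha_2\gamma_2||u_2|/\sqrt2$. On this product $C$ is parallel to $\beta-\gamma$, so $|C_2|=|\gamma_2/\beta_1||C_1|$. Therefore
$$|\alpha_1/\alpha_2|=|u_2|/|u_1|.\tag{9}$$

The distinct vector fields that occur in (8), over all triangles, are called *nodes*. A node in $E_{ii}$ has *color* $i$. Lemma 4 and (8) have the following consequence: *if an end of a root is not orthogonal to a node, then it equals that node and the root belongs to a triangle*. Indeed, for a node of color 1 and a root of type $12$, apply (6) to that root and to the root of type $13$ in a triangle of the node. In particular, distinct nodes are orthogonal.

### The Hidden Singular Values

Index the nodes as $u_p$, and put $\lambda_p=1/|u_p|$ and $a_p=\lambda_pu_p$. The $a_p$ are orthonormal. Let $G_p$ be the Hessian of $\lambda_p^2/2$.

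**Lemma 5.** *We have $\nabla\lambda_p=a_p$, and $G_p$ preserves every $E_\alpha$. If $u_p$ has color $i$ and $\alpha\ne e_i$, then $G_p=\alpha_iI$ on $E_\alpha$ when $u_p$ is an end of $\alpha$, and $G_p=0$ on $E_\alpha$ otherwise.*

**Proof.** Let $u$ be a node of color $i$, and let $\xi\in E_\alpha$ and $\eta\in E_\beta$. If $\beta\ne e_i$, then $\beta_i\ne1$, and (2) gives
$$\langle Du\,\xi,\eta\rangle=\frac{C_i(u,\xi,\eta)}{1-\beta_i}.\tag{10}$$
So for $\alpha,\beta\ne e_i$, the antisymmetric part of $Du$ is
$$\omega(\xi,\eta):=\langle Du\,\xi,\eta\rangle-\langle Du\,\eta,\xi\rangle=C_i(u,\xi,\eta)\Big(\frac1{1-\beta_i}-\frac1{1-\alpha_i}\Big).\tag{11}$$

The three nodes of a triangle differ by gradients, by (4), so they have the same $\omega$. We may therefore choose the color in (11) to suit $\alpha$ and $\beta$. If these roots lie on a common side, choose the opposite vertex, so that $\alpha_i=\beta_i=0$. Otherwise choose any $e_i\ne\alpha,\beta$, so that $C_i(u,\xi,\eta)=0$ by Lemma 3. In both cases $\omega(\xi,\eta)=0$. Thus $Du$ is symmetric for every node.

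Next let $\alpha\ne\beta$, with $\beta\ne e_i$. By Lemma 3, the right side of (10) can be nonzero only if $\alpha\ne e_i$ and both roots lie on one side through $e_i$. In that case $\alpha_i\ne\beta_i$, and (11) shows that it is zero. By symmetry, $Du$ preserves all eigenspaces. In particular
$$\nabla\log|u|=Du\,u/|u|^2\in E_{ii}.$$

For the nodes of a triangle, (4) and (9) give
$$u_1-u_2=\nabla\log|u_2|-\nabla\log|u_1| .$$
Comparing components yields $\nabla\log|u|=-u$ for each node. This is $\nabla\lambda_p=a_p$.

Finally, $G_p=\lambda_p^2Du_p+2a_pa_p^T$. For $\alpha\ne e_i$, equations (10) and (2) show that $Du_p$ acts on $E_\alpha$ as the scalar $\partial_{u_p}\alpha_i/(1-\alpha_i)$. This is zero if $\alpha_i=0$, and it is $\alpha_i\langle u_p,u_i(\alpha)\rangle$ otherwise. An end is either equal or orthogonal to $u_p$, so the lemma follows. ∎

Define
$$f_i^0=f_i-\sum_{p\text{ of color }i}\lambda_p^2/2,\qquad x_i^0=\nabla f_i^0 .$$
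By (5), $\langle x_i,a_p\rangle=\lambda_p$ for $p$ of color $i$. Hence the functions $\lambda_p^2/2$, together with $f_1^0,f_2^0,f_3^0$, form an orthogonal system. We call its roots *fine roots*. Its eigenspaces refine the previous ones, and $a_p$ has the fine root $e_p$.

**Lemma 6.** *A fine root $\theta$ with $\theta_p\ne0$ for a node $p$ equals either $e_p$ or*
$$\frac{\lambda_pe_p\pm\lambda_qe_q}{\lambda_p\pm\lambda_q}\tag{12}$$
*for another node $q$.*

**Proof.** On the spaces $E_{ij}$ with $i\ne j$, this follows from Lemma 5 and (9). Lemma 5 also shows that a fine root on $E_{ii}$ involves only $f_i^0$ and nodes of color $i$. So we may assume that $p$ has color 1, that $\theta\ne e_p$, and that $\theta$ has a unit eigenvector $\zeta\in E_{11}$.

Choose a root $\alpha$ of type $12$ in a triangle, with ends $u_p,u_q$, and a unit $\xi\in E_\alpha$. Let primes denote derivatives along $v+t\zeta$ at $t=0$. Since $\zeta\perp a_p,a_q$, we have
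$$\lambda_p'=\lambda_q'=0,\qquad\lambda_p''=\theta_p/\lambda_p\ne0,\qquad\lambda_q''=\theta_q/\lambda_q=0 .$$
By (9), $1/\alpha_2=1\pm\lambda_p/\lambda_q$. Hence $\alpha'=0$ and $\alpha_2''\ne0$.

Suppose that $C(\xi,\zeta,\cdot)=0$. By (2), we can extend $\xi$ to a unit section of $E_\alpha$ with $\xi'=0$. Differentiating $P_2\xi=\alpha_2\xi$ twice gives $\alpha_2''=\nabla^4f_2(\zeta,\zeta,\xi,\xi)$. This is zero by (3), a contradiction.

So $C(\xi,\zeta,\eta)\ne0$ for some fine eigenvector $\eta$, which lies in some $E_\beta$. We have $\beta\ne\alpha$ because $\alpha'=0$. By Lemma 3, $\beta$ is $e_2$ or has type $12$. The fine roots $\hat\alpha,\hat\beta,\theta$ of $\xi,\eta,\zeta$ are therefore distinct, and hence collinear.

Since $\theta$ has no coordinates of color 2, the color 2 part of $\hat\beta$ is a nonzero multiple of $e_q$. If $\beta=e_2$, this forces $\theta=e_p$, which was excluded. Thus $\beta$ has type $12$ and has the end $u_q$, so $\hat\beta$ is proportional to $\lambda_{\tilde p}e_{\tilde p}\pm\lambda_qe_q$ for a node $\tilde p$. Eliminating $e_q$ between $\hat\alpha$ and $\hat\beta$ shows that $\theta$ is proportional to $\lambda_pe_p\pm\lambda_{\tilde p}e_{\tilde p}$. Here $\tilde p\ne p$, because $\theta\ne e_p$. ∎

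### Construction of the Transform

Join two nodes if they occur together in a fine root (12). Let $c=1,\dots,m$ label the connected components of this graph. Each contains nodes of all three colors.

By Lemma 6, $\Pi_c=\sum_{p\in c}G_p$ has only the eigenvalues 0 and 1. Differentiating $\Pi_c^2=\Pi_c$ shows that $\langle(\partial_\zeta\Pi_c)\xi,\eta\rangle=0$ when $\xi,\eta$ lie in the same eigenspace of $\Pi_c$. This form is symmetric in $\zeta,\xi,\eta$, because $\Pi_c$ is a Hessian. Among three eigenvectors, two share an eigenspace. Hence the form vanishes, and *$\Pi_c$ is a constant orthogonal projection*.

Let $V_c$ be its range. These spaces are mutually orthogonal. Let $V_0$ be their orthogonal complement, and take $U$ to be a product of balls. By Lemma 6, $G_p$ is supported on $V_c$ for $p\in c$, and $\nabla^2f_i^0$ is supported on $V_0$. So $\lambda_pa_p$ lies in $V_c$ and depends only on $v_c$, while $x_i^0$ lies in $V_0$ and depends only on $v_0$. Moreover,
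$$v_c=\sum_{p\in c}\lambda_pa_p .$$
Thus $x_1(U)$ is a product set. Taking Zariski closures gives
$$X=X^0\times X^1\times\dots\times X^m,$$
where each $X^c$ is a rank model in $V_c$.

The nodes are finitely many distinct vector fields constructed from the $x_i$. By Lemma 2 and continuity, $\lambda_p(gv)=\lambda_p(v)$ for every isometry $g$ that preserves $X$ and is close to the identity. So the quadratic form $|\Pi_cv|^2$ is invariant. This proves the invariance assertion of Theorem 1.

### Identification of the Matrix Factors

A submanifold of Euclidean space is *isoparametric* if its normal bundle is flat and its principal curvatures along parallel normal fields are constant. We use the following results; see also [17].

**(I1)** (Terng [22, 23].) A connected isoparametric submanifold is an open part of a complete one, $M$. If no curvature normal vanishes, $M$ is compact. The focal hyperplanes in a normal space are the mirrors of a finite reflection group $W$. If the curvature normals span the normal space, $M$ lies in no affine hyperplane.

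**(I2)** (Thorbergsson [24], Cartan [2].) Let $M$ be compact and lie in no affine hyperplane, and let $W$ be irreducible. Suppose that $M$ has codimension at least three, or that $W$ has type $A_2$. Then $M$ is congruent to a principal orbit of the isotropy representation of an irreducible symmetric space with Weyl group $W$. The normal spaces of such an orbit are maximal flats, and its parallel normal fields are the equivariant ones.

Fix a component $c$, with $R\ge3$ nodes, and consider a level set of $(\lambda_p)_{p\in c}$ in $V_c$. The $a_p$ form a normal frame, and
$$Da_p=(G_p-a_pa_p^T)/\lambda_p .$$
By Lemma 1, this operator has tangential range, so the frame is parallel. By Lemma 6, the principal curvatures along $\sum t_pa_p$ have the form
$$-\frac{t_p}{\lambda_p}\qquad\text{or}\qquad-\frac{t_p\pm t_q}{\lambda_p\pm\lambda_q}.$$
They are constant on the level set, which is therefore isoparametric. In the linear coordinates $\sum t_pa_p$ on a normal space, its focal hyperplanes have the form $t_p=0$ or $t_p=\pm t_q$.

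By (I1), these are the mirrors of a reflection group. Since the graph on $c$ is connected, the arrangement is $A_{R-1}$, $B_R$ or $D_R$, up to changes of signs. In type $A_{R-1}$, a signed sum $e=\sum\pm a_p$ has zero derivative. In that case we apply (I2) in an affine hyperplane orthogonal to $e$, and identify $e$ with the identity matrix up to sign. In the other types we apply (I2) in $V_c$.

We obtain a linear isometry of $V_c$ onto a matrix format. It carries the level set into a $K$-orbit, and one normal space, with its mirrors, onto the span of the $\epsilon_p$.

We can arrange that each $a_p$ at this point is sent to $\pm\epsilon_p$. Indeed, the isometries of an irreducible reflection arrangement are generated by its reflection group and its diagram automorphisms. For $B_R$, and for $D_R$ with $R\ne4$, these are signed permutations. For $A_{R-1}$ they are permutations up to one common sign, which fixes the sign chosen for $e$. For $D_4$ there is also triality. It is induced by an isometry of the format, coming from a diagram automorphism of $\mathfrak{so}(8)$ or $\mathfrak{so}(4,4)$, so it can be undone.

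The fields $a_p$ are equivariant along the level set by (I2), and constant along its normal spaces by Lemma 1. Hence $v_c=\sum\lambda_pa_p$ is an SVD at all nearby points.

Let $s$ be the number of nodes of color 1 in $c$, and list them first. Then $X^c\subset\Sigma_s$. The analytic map $(k,t)\mapsto k\sum_{p\le s}t_p\epsilon_p$ sends the connected manifold $K\times\mathbb R^s$ onto $\Sigma_s$, and it sends an open subset into $X^c$. So $X^c=\Sigma_s$.

Finally, $x_3$ is normal to $X_2$ and has a nonzero component in $V_c$. Hence $\Sigma_{2s}\ne V_c$, that is, $2s<R$.

### The Remaining Factor

It remains to show that $X^0$ is shallow. We restrict to $V_0$ and drop the superscript 0. The system $f_1,f_2,f_3$ now has no triangles, because the eigenspaces of all triangles lie in the matrix factors. The images of any open set under $x_1$ and $x_1+x_2$ are still Zariski dense in $X$ and $X_2$.

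We use a lifting argument twice. The map $x_i$ has constant rank, and $\operatorname{range}P_i$ is complementary to the kernel of its differential. Given $v,v'$ in a sufficiently small ball $U'$, join $x_i(v)$ to $x_i(v')$ by a short path in the image of $x_i$. Lift it to a path that starts at $v$ and is tangent to $\operatorname{range}P_i$. Its endpoint $v''$ satisfies $x_i(v'')=x_i(v')$.

First take $i=1$. As there are no triangles, Lemma 3 gives $C(\eta,\zeta,\cdot)=0$ for $\eta\in\operatorname{range}P_1$ and $\zeta\in E_{23}$. By (2), $E_{23}$ is constant along the lifted path. Therefore
$$E_{23}(v)=E_{23}(v'')\perp x_1(v'')=x_1(v').$$
The vectors $x_1(v')$ span $V_0$, so $E_{23}=0$.

Next take $i=3$. Now $\operatorname{range}P_3\subset\ker P_2$, so $x_2$ is constant along the lifted path. Therefore
$$x_2(v)=x_2(v'')\perp x_3(v'')=x_3(v').$$
Thus $x_3(U')\subset S^\perp$, where $S$ is the span of $x_2(U')$.

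Let $\rho$ be the orthogonal projection onto $S^\perp$, and let $Z$ be the Zariski closure of $\rho(X)$. On $U'$ we have $\rho(x_1+x_2)=\rho(x_1)\in Z$. By density, $\rho(X_2)\subset Z$, so $Z+Z\subset Z$. Since $Z$ is a cone spanning $S^\perp$, it equals $S^\perp$.

The semialgebraic map $\rho\circ x_1$ thus has Zariski dense image, so it is a submersion on some open set. There $\rho(\operatorname{range}P_1)=S^\perp$. But $x_3$ lies in $S^\perp$ and is orthogonal to $\operatorname{range}P_1$, so $x_3=0$.

Consequently $v-x_1(v)=x_2(v)\in X$ on an open set. The pairs $(x_1(v),v-x_1(v))$ fill an open subset of the normal bundle of $X_{\rm reg}$. Let $h$ be a polynomial vanishing on $X$. The function $(x,w)\mapsto h(\operatorname{proj}_{N_xX}w)$ is regular on the irreducible set $X_{\rm reg}\times V_0$ and vanishes on an open subset, so it vanishes identically. Hence $X$ contains all its normal spaces. This proves Theorem 1. ∎

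## Appendix B. Proof of Theorem 2

The next lemma is a relative form of the fact that generic nearest points on a complex variety are nonsingular; compare [18].

**Lemma 7.** *Let $X$ be a complex rank model and $Y\subset V$ an analytic submanifold. Let $x:Y\to X$ be analytic, with $x(y)$ a nearest point to $y$. Suppose that the tangent cone of $X$ at $x(y)$ lies in $T_yY$. Then $x(y)\in X_{\rm reg}$ on a dense open subset of $Y$.*

**Proof.** The tangent cone is a complex cone of the same dimension as $X$. Let $L_x$ be its span. The vector $y-x(y)$ has nonpositive inner product with this cone, so it is orthogonal to $L_{x(y)}$. Each fiber of the map therefore lies in $x+L_x^\perp$.

Since $L_x\subset T_yY$, the rank of the map is at least $\dim L_x\ge\dim X$ wherever it is locally constant. So no open set is mapped into the singular locus, which has smaller dimension. ∎

**(a) ⇒ (b).** Apply Theorem 1 with the group of unit complex scalars. Each $V_c$ is then a complex subspace. Fix $c\ge1$, and let $J$ be its complex structure.

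The cone $\Sigma_{s_c}=X\cap V_c$ is a complex variety for $J$. It is also one for $J'=kJk^{-1}$, for every $k\in K$. Its second fundamental form is complex bilinear for both structures, so
$$JJ'\,\mathrm{II}(\xi,\eta)=\mathrm{II}(J\xi,J'\eta)=J'J\,\mathrm{II}(\xi,\eta).$$

For a root $\alpha$ of type $12$ in this factor and a unit $\xi\in E_\alpha$, (4) gives $D^2x_1(\xi,\xi)=\alpha_1\alpha_2(u_p-u_q)$. The normal part is a nonzero multiple of $a_q$, whose $K$-orbit spans $V_c$. So the values of $\mathrm{II}$, over all nonsingular points, span $V_c$. Thus $J$ and $J'$ commute.

Now $JJ'$ is an involution that depends continuously on $k$ and equals $-I$ at the identity. Hence $J'=J$ for all $k$, and $K$ acts complex linearly. This excludes type $A$, where the fixed space of $K$ is a real line. In the other types the symmetric space must be Hermitian, so it is AIII, CI, DIII or EVII, and $J$ is the standard complex structure up to sign. Entrywise conjugation corrects the sign.

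**(b) ⇒ (c).** Apply Lemma 7 to $X^0$, with $Y$ open in $V_0$. A dense set of points $v_0$ has a nonsingular nearest point $x$, and then $v_0-x\in X^0$. By taking limits, every $v_0$ has a nearest point with this property.

In $V_0$, use the terms $x,\ v_0-x,\ 0,\dots$. In $V_c$, group the singular terms $s_c$ at a time, in decreasing order. The set of tensors of rank at most $r$ is the product of the corresponding sets in the factors. So every partial sum is optimal.

**(c) ⇒ (d) ⇒ (e).** The first implication holds with $\kappa=1$. Under (d), every $y\in X+X$ has the property in (e).

**(e) ⇒ (a).** Choose the nearest point $x(y)$ analytically on an open set $Y\subset(X_2)_{\rm reg}$, with $y-x(y)\in X$. Since $X+(y-x(y))\subset X_2$, the tangent cone at $x(y)$ lies in $T_yY$. By Lemma 7, $x(y)$ is nonsingular on an open subset of $Y$. That subset lies in $D$. ∎

## Appendix C. Proof of Theorem 3

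Apply Theorems 1 and 2 with the group $U(n_1)\times U(n_2)$. The tensor space is a sum of copies of the irreducible representation $\mathbb C^{n_1\times n_2}$. Hence
$$V_c=\mathbb C^{n_1\times n_2}\otimes W_c$$
for an orthogonal decomposition $\mathbb C^{n_3}=\bigoplus_cW_c$.

Fix $c\ge1$. The format is not octonionic, because $n_1n_2$ does not divide 27. The group preserves $\Sigma_{s_c}$ and its successive singular loci, so it preserves $\Sigma_1$. By the classical description of linear rank preservers [27], a connected group preserving $\Sigma_1$ acts by $M\mapsto PMQ$ in the rectangular format, and by $M\mapsto PMP^T$ in the symmetric and skew-symmetric formats.

Let $H_1,H_2$ be the projections of $V_c$ onto the first and second horizontal slices. They generate one-parameter subgroups of our group. Each has exactly two eigenvalues, and their ranges are orthogonal and of equal dimension.

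In a symmetric or skew-symmetric format, $H_1$ acts as $M\mapsto AM+MA^T$ with $A$ diagonalizable. Its eigenvalues are sums of two eigenvalues of $A$. For symmetric matrices, a nonscalar $A$ gives at least three sums, which is impossible.

For skew-symmetric matrices of order $n\ge6$, there are only two sums exactly when all eigenvalues of $A$ but one coincide. The eigenspaces then have dimensions $n-1<\binom{n-1}2$. So the range of $H_1$ has the form $z\wedge\mathbb C^n$, and so does the range of $H_2$. Two such spaces intersect nontrivially, a contradiction.

The format is therefore rectangular, say $V_c=F\otimes F'$, and $SU(n_1)\times SU(n_2)$ acts on each factor. The operator $H_1-I/n_1$ has only two eigenvalues, so it is scalar on one factor. As $\mathfrak{sl}(n_1)$ is simple, $SU(n_1)$ acts trivially on that factor. The same argument applies to $SU(n_2)$. Up to exchanging the factors, either
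$$F=\mathbb C^{n_1}\otimes\mathbb C^{d_c},\qquad F'=\mathbb C^{n_2}\otimes\mathbb C^{d_c'},$$
or
$$F=\mathbb C^{n_1\times n_2}\otimes\mathbb C^{d_c},\qquad F'=\mathbb C^{d_c'} .$$
By Schur's lemma, the identification of $V_c$ with $F\otimes F'$ comes from a unitary map $W_c\to\mathbb C^{d_c}\otimes\mathbb C^{d_c'}$. These maps, together with an orthonormal basis of $W_0$, define $\mathbf\Phi$. This proves the first assertion.

Now assume (N1) and (N2). Since $V_0\subset X+X$, condition (N2) gives $V_0=0$. Place a matrix of rank three in a single transformed slice. In a vectorized group it gives a tensor in $X$, so (N2) excludes such groups. In any other group, (N2) gives $2s_c<3$, so $s_c=1$.

A tensor in $V_c$ supported on one horizontal slice gives an arbitrary $d_c\times d_c'n_2$ submatrix of $v_c$. So (N1) forces $d_c=1$, and lateral slices likewise force $d_c'=1$. Hence $X=X_{\mathbf\Phi}$. ∎
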